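# Rounding in epitome-based MRF segmentation: a counterexample to the factor 4 guarantee, and corrected bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the rounding step in the epitome-based segmentation method of Motwani, Adluru, Hinrichs, Alexander and Singh. Their main theorem asserts that rounding up the half-integral output of a minimum cut gives a tight factor 4 approximation. **This statement is false, so it cannot be proved at full strength.** The ratio is 20 on an image with three voxels, and is unbounded in general.

We prove corrected bounds using one elementary identity, with the graph's pair capacities scaled to represent the objective exactly. Rounding up always satisfies an additive bound. If the reparameterized unary costs are nonnegative, rounding *down* gives a tight factor 2. If these costs are also large enough relative to the histogram penalty, rounding up gives a tight factor 4. Without the sign condition, no polynomial-time algorithm achieves a constant factor unless P = NP.

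## 1 Introduction

Extracting a particular white matter structure from a Diffusion Tensor image requires information about the structure as a whole. Motwani et al. [1] supply it through an *epitome*, a target histogram of features. They add the squared deviation from this histogram to a Markov Random Field (MRF) energy. A minimum cut then assigns each voxel a value in $\{0,\frac12,1\}$.

Theorem 1 of [1] makes three claims about replacing every $\frac12$ by $1$: the result is feasible, it is a factor 4 approximation to their Problem (6), and this ratio is tight. Feasibility is immediate, but the approximation claim fails. The proof is deferred to a longer version, which we have not seen. Section 3 of [1] alludes to mild conditions for tightness without stating them. Our counterexample concerns the theorem as published.

The **key contributions** of this paper are:

**(i)** We show that rounding up has an unbounded ratio, even when all capacities are nonnegative, the optimum is positive and the half-integral solution is unique (Theorem 1).

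**(ii)** We give a short proof of corrected guarantees for the graph that represents the objective exactly (Theorem 2). It recovers all three claims of [1] under two additional hypotheses, (N) and (K$_3$) below. Under (N) alone, rounding down gives a factor 2.

**(iii)** We show that without (N), changing the algorithm cannot restore a constant factor in polynomial time unless P = NP. Under (N), a factor below 2 would give the same factor for Vertex Cover (Theorem 3).

## 2 Preliminaries

### 2.1 Histogram terms in MRFs

Rother et al. [2] used a histogram matching term to segment a pair of images jointly. Mukherjee, Singh and Dyer [3] measured the mismatch by squared differences and obtained a half-integral relaxation. The model in [1] fixes one of the two histograms. Vicente, Kolmogorov and Rother [4] compare several cosegmentation models.

### 2.2 From half-integrality toward approximation

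The graph in [1] follows the roof duality construction [5, 6]. Our Lemma 1 is a standard description of that construction (see [7, eq. (12)]), proved here for completeness.

Obtaining a factor 2 from a half-integral solution is also classical. The approach builds on Nemhauser and Trotter [8] and was developed in generality by Hochbaum [9]. Theorem 2(c) applies that idea, and we claim no novelty for the technique.

Half-integrality alone gives no ratio. Li, Shekhovtsov and Huber [10] show that general binary pairwise energies admit no polynomial-time constant factor approximation unless P = NP. Theorem 3(a) gives a direct reduction for the epitome model.

## 3 Optimization Model

The voxels $1,\dots,n$ are partitioned into bins $B_1,\dots,B_\beta$, and $b(j)$ is the index of the bin containing $j$. We write $i\sim j$ for spatial neighbors and $i\cong j$ for distinct voxels in the same bin. Sums over either relation count each unordered pair once.

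The data are smoothness weights $c_{ij}\ge0$, unary costs $w_{j0},w_{j1}\ge0$, target counts $\hat{\mathcal H}_b\ge0$, and a parameter $\lambda>0$. For $\mathbf x\in\{0,1\}^n$, Problem (5) of [1] has objective

$$
E(\mathbf x)=\sum_{i\sim j}c_{ij}|x_i-x_j|+\sum_j\big(w_{j0}(1-x_j)+w_{j1}x_j\big)+\lambda\sum_b\Big(\sum_{j\in B_b}x_j-\hat{\mathcal H}_b\Big)^2 .
$$

We have set the auxiliary variables of [1] to their cheapest feasible values, $z_{ij}=|x_i-x_j|$. There are no other constraints, so **every rounding is feasible**.

Problem (6) of [1] drops a constant and minimizes

$$
F(\mathbf x)=E(\mathbf x)-\lambda\sum_b\hat{\mathcal H}_b^2 .
$$

We write $\mathrm{OPT}$ for the minimum of $F$ over $\{0,1\}^n$.

## 4 Reparameterization and Graph Construction

Put $a_j=w_{j1}+\lambda-2\lambda\hat{\mathcal H}_{b(j)}$, and define the convex function

$$
M(\mathbf x)=\sum_{i\sim j}c_{ij}|x_i-x_j|+\sum_j\big(w_{j0}(1-x_j)+a_jx_j\big).
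$$

Expanding the squares and using $x_j^2=x_j$ gives

$$
F(\mathbf x)=M(\mathbf x)+2\lambda\sum_{i\cong j}x_ix_j. \tag{1}
$$

The graph has a source $s$, a sink $t$, two nodes $v_j,\bar v_j$ per voxel, and the following arcs.

| Arcs | Capacity of each |
|---|---|
| $s\to v_j$ and $\bar v_j\to t$ | $a_j/2$ |
| $s\to\bar v_j$ and $v_j\to t$ | $w_{j0}/2$ |
| $v_i\leftrightarrow v_j$ and $\bar v_i\leftrightarrow\bar v_j$, for $i\sim j$ | $c_{ij}/2$ |
| $\bar v_i\to v_j$ and $\bar v_j\to v_i$, for $i\cong j$ | $\mu/2$ |

Representing (1) requires $\mu=2\lambda$. Table 1 of [1], applied once per unordered pair, gives $\mu=\lambda$. Our counterexample covers both readings, and our guarantees use $\mu=2\lambda$.

The capacities are nonnegative exactly when

$$
a_j\ge0\quad\text{for all }j. \tag{N}
$$

Otherwise, one adds a common constant to the four terminal arcs of each voxel. Every cut contains exactly two of these four, so the minimum cuts are unchanged.

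Encode a cut by binary vectors $\mathbf y,\mathbf u$, where $y_j=1$ means that $v_j$ is on the sink side and $u_j=1$ means that $\bar v_j$ is on the source side. The *output* of the cut, as defined in [1, eq. (9)], is $\mathbf x=(\mathbf y+\mathbf u)/2$.

Let $\mathbf x^\uparrow$ and $\mathbf x^\downarrow$ be the results of rounding a half-integral $\mathbf x$ up and down. Their average is $\mathbf x$. Both roundings are monotone, so $x_i^\uparrow-x_j^\uparrow$ and $x_i^\downarrow-x_j^\downarrow$ never have opposite signs. Hence

$$
M(\mathbf x^\uparrow)+M(\mathbf x^\downarrow)=2M(\mathbf x). \tag{2}
$$

**Lemma 1.** *Write $r_+=\max(r,0)$. The output of every minimum cut minimizes*

$$
L_\mu(\mathbf x)=M(\mathbf x)+\mu\sum_{i\cong j}(x_i+x_j-1)_+
$$

*over $\{0,\frac12,1\}^n$.*

*Proof.* By the table, the cut $(\mathbf y,\mathbf u)$ has capacity

$$
\tfrac12M(\mathbf y)+\tfrac12M(\mathbf u)+\tfrac\mu2\sum_{i\cong j}(y_iu_j+y_ju_i).
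$$

This is at least $L_\mu$ of its output, because $M$ is convex and $pq\ge\max(0,p+q-1)$ for binary $p,q$.

Conversely, for any half-integral $\mathbf x$, the cut $(\mathbf x^\uparrow,\mathbf x^\downarrow)$ has capacity exactly $L_\mu(\mathbf x)$. The $M$ terms agree by (2). Both $\frac12(x_i^\uparrow x_j^\downarrow+x_j^\uparrow x_i^\downarrow)$ and $(x_i+x_j-1)_+$ equal $1$ at $(1,1)$, equal $\frac12$ at $(1,\frac12)$ and $(\frac12,1)$, and vanish elsewhere. ∎

## 5 Rounding and Approximation Analysis

### 5.1 The factor 4 claim fails

Two half-valued voxels in the same bin pay no histogram pair cost in $L_\mu$. After rounding up, they pay $2\lambda$. The following instances exploit this difference.

A *uniform row* consists of $n\ge2$ voxels in a line, all in one bin, with

$$
\hat{\mathcal H}_1=1,\qquad c_{j,j+1}=c>0,\qquad w_{j0}=w\ge0,\qquad w_{j1}=\lambda+a,\quad a\ge0.
$$

Here $a_j=a$, so (N) holds.

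**Lemma 2.** *On a uniform row with $0<w-a<\mu(n-1)$, every minimum cut outputs $\mathbf h=(\frac12,\dots,\frac12)$.*

*Proof.* Let $D=\sum_jx_j-n/2$. Since $\sum_{i<j}(x_i+x_j-1)=(n-1)D$,

$$
L_\mu(\mathbf x)-L_\mu(\mathbf h)\ \ge\ c\sum_{j<n}|x_j-x_{j+1}|+\big[\mu(n-1)D_+-(w-a)D\big].
$$

Both terms on the right are nonnegative. The first vanishes only for constant $\mathbf x$, and the second only for $D=0$. Thus $\mathbf h$ is the unique minimizer, and Lemma 1 applies. ∎

**Theorem 1.** *Let $\mu\in\{\lambda,2\lambda\}$. For every $n\ge2$, there is an instance with $n$ voxels that satisfies (N), has $\mathrm{OPT}=n$, and on which the output $\mathbf x$ of every minimum cut has*

$$
F(\mathbf x^\uparrow)=10(n-1)\,\mathrm{OPT}.
$$

*The ratio is also unbounded when measured with $E$.*

*Proof.* Take the uniform row with $w=c=1$, $a=0$ and $\lambda=10$. By Lemma 2, $\mathbf x^\uparrow=(1,\dots,1)$, so $F(\mathbf x^\uparrow)=10n(n-1)$.

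The empty foreground costs $n$. A foreground with one voxel costs at least $(n-1)+1$. A foreground with $k\ge2$ voxels costs at least $n-k+10k(k-1)>n$. Hence $\mathrm{OPT}=n$.

Finally, $E=F+10$, so the ratio for $E$ is $(10n(n-1)+10)/(n+10)$, which tends to infinity. ∎

### 5.2 Corrected guarantees

Theorem 1 shows that a ratio for rounding up needs more than (N). For $\kappa>0$, consider the condition

$$
2\lambda\big(|B_{b(j)}|-1\big)\le\kappa\,(w_{j0}+a_j)\quad\text{for all }j. \tag{K$_\kappa$}
$$

**Theorem 2.** *Let $\mathbf x$ be the output of a minimum cut with $\mu=2\lambda$. Let $q_b$ count its half-valued voxels in $B_b$, and put $\Delta=\lambda\sum_bq_b(q_b-1)$.*

*(a) On every instance, $F(\mathbf x^\uparrow)\le\mathrm{OPT}+\Delta$.*

*(b) Under (N) and (K$_\kappa$), $F(\mathbf x^\uparrow)\le(1+\kappa)\,\mathrm{OPT}$. In particular, (N) and (K$_3$) give a factor 4.*

*(c) Under (N), $F(\mathbf x^\downarrow)\le2\,\mathrm{OPT}$.*

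*The ratios in (b) and (c) are tight for these roundings under their respective hypotheses.*

*Proof.* Write $L=L_{2\lambda}$. Since $L=F$ on binary vectors, Lemma 1 gives $L(\mathbf x)\le\mathrm{OPT}$. For each pair of voxels,

$$
x_i^\uparrow x_j^\uparrow+x_i^\downarrow x_j^\downarrow=2(x_i+x_j-1)_+ ,
$$

except when $x_i=x_j=\frac12$, where the left side is larger by $1$. There are $\sum_b\binom{q_b}{2}$ exceptional pairs with $i\cong j$. Combining this with (1) and (2) gives the identity

$$
\boxed{F(\mathbf x^\uparrow)+F(\mathbf x^\downarrow)=2L(\mathbf x)+\Delta .} \tag{3}
$$

(a) Substitute $L(\mathbf x)\le\mathrm{OPT}\le F(\mathbf x^\downarrow)$ in (3).

(b) Under (N), all terms of $L$ are nonnegative, and each half-valued voxel contributes $(w_{j0}+a_j)/2$. Therefore

$$
\Delta=\sum_{j:\,x_j=1/2}\lambda\,(q_{b(j)}-1)\le\kappa\sum_{j:\,x_j=1/2}\frac{w_{j0}+a_j}{2}\le\kappa L(\mathbf x)\le\kappa\,\mathrm{OPT}.
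$$

Now apply (a).

(c) Under (N), $M(\mathbf x^\uparrow)\ge0$, so (2) gives $M(\mathbf x^\downarrow)\le2M(\mathbf x)$. Also $x_i^\downarrow x_j^\downarrow\le(x_i+x_j-1)_+$. Hence $F(\mathbf x^\downarrow)\le2L(\mathbf x)\le2\,\mathrm{OPT}$.

For tightness, use uniform rows with $n=2$ and a small $\varepsilon>0$. In both cases below, $\mathrm{OPT}>0$ and Lemma 2 gives $\mathbf x=(\frac12,\frac12)$.

- For (b), take $\lambda=\kappa$, $c=1$, $w=1+\varepsilon$ and $a=1-\varepsilon$. Then (K$_\kappa$) holds, $F(\mathbf x^\uparrow)=2(1+\kappa-\varepsilon)$, and $\mathrm{OPT}\le F(0,0)=2(1+\varepsilon)$.
- For (c), take $\lambda=w=1$, $a=0$ and $c=\varepsilon$. Then $F(\mathbf x^\downarrow)=2$ and $\mathrm{OPT}\le F(1,0)=1+\varepsilon$.

As $\varepsilon\to0$, the ratios tend to $1+\kappa$ and $2$. ∎

The three upper bounds also hold for $E$ and its optimum, because $E-F$ is a nonnegative constant.

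**Remark.** A different factor 4 inequality holds under (N) alone. Extend $F$ to half-integral points by formula (1). Then $M(\mathbf x^\uparrow)\le2M(\mathbf x)$ and $x_i^\uparrow x_j^\uparrow\le4x_ix_j$, so $F(\mathbf x^\uparrow)\le4F(\mathbf x)$. On the instances of Theorem 1, $F(\mathbf h)=\frac n2+\frac52n(n-1)$, so this constant is tight as $n\to\infty$. The inequality gives no approximation guarantee, because $F(\mathbf x)$ can far exceed $\mathrm{OPT}$.

### 5.3 Limits for other algorithms

**Theorem 3.** *Fix $\rho\ge1$, and consider instances with rational data whose voxels form a single row.*

*(a) Unless P = NP, no polynomial-time algorithm approximates $F$ within a factor $\rho$ on all such instances with positive optimum. The same holds for $E$.*

*(b) If $\rho\le2$, a polynomial-time factor $\rho$ approximation for $F$ on those instances satisfying (N) yields one for minimum Vertex Cover.*

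*Proof.* Both parts use one construction. Let $S_1,\dots,S_m$ be nonempty sets with union $\{1,\dots,\beta\}$. For each $S_k$, lay out a block of consecutive voxels, with one voxel in bin $b$ for each $b\in S_k$. Set every $\hat{\mathcal H}_b=1$. Give neighboring voxels the weight $c_{ij}=\lambda$ within a block and $c_{ij}=0$ between blocks.

(a) Deciding whether some of the sets partition $\{1,\dots,\beta\}$ is the NP-complete Exact Cover problem [11]. Take $\lambda=\lceil\rho\rceil$ and $w_{j0}=w_{j1}=(1+\lambda\beta)/n$. Then $F=1+\lambda V$, where

$$
V(\mathbf x)=\sum_{i\sim j\text{ in one block}}|x_i-x_j|+\sum_b\Big(\sum_{j\in B_b}x_j-1\Big)^2 .
$$

The nonnegative integer $V(\mathbf x)$ vanishes exactly when the foreground consists of whole blocks forming an exact cover. If an exact cover exists, then $\mathrm{OPT}=1$. Otherwise every labeling costs at least $1+\lambda>\rho$. A factor $\rho$ algorithm distinguishes the two cases. For $E$, use $w_{j0}=w_{j1}=1/n$, so that $E=1+\lambda V$.

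(b) Given a graph with $m$ vertices, none isolated, let $S_k$ be the set of edges at vertex $k$. Take $\lambda=2m+1$. For $j$ in block $k$, put $w_{j0}=1/|S_k|$ and $w_{j1}=\lambda$. Then $a_j=0$, so (N) holds.

Suppose a labeling is constant on blocks and its background blocks form a vertex cover. By (1), its cost is the size of that cover. Every other labeling splits a block or has two foreground voxels in one bin, so it costs more than $2m$. Thus $\mathrm{OPT}\le m$ is the minimum cover size. A labeling of cost at most $\rho\,\mathrm{OPT}\le2m$ yields a cover whose size equals that cost. ∎

Assuming the Unique Games Conjecture, Vertex Cover is NP-hard to approximate within any constant below 2 [12]. A recent preprint [13] announces the same hardness without the conjecture. We have not checked its proof, and none of our theorems depends on it.

## 6 A Worked Example

Consider the instance of Theorem 1 with three voxels. It has $c_{12}=c_{23}=1$, $w_{j0}=1$, $w_{j1}=10$ and $\hat{\mathcal H}_1=1$. Its parameter $\lambda=10$ is the value used in the experiments of [1].

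| Labeling | $F$ | $E$ |
|---|---|---|
| 000, 100, 001 | 3 | 13 |
| 010 | 4 | 14 |
| 110, 011 | 22 | 32 |
| 101 | 23 | 33 |
| **111** | **60** | **70** |

Every minimum cut has capacity $\frac32$ and outputs $(\frac12,\frac12,\frac12)$. Rounding up returns the worst of the eight labelings. The ratio is $20$ for $F$ and $70/13>5$ for $E$.

## 7 Discussion and Conclusions

The factor 4 theorem of [1] fails because the cut does not charge for pairs of half-valued voxels in the same bin. Identity (3) accounts exactly for the missing cost. It gives a tight factor 4 for rounding up under (N) and (K$_3$), which is a narrower statement than the published one.

Both hypotheses are substantial. Condition (N) requires foreground costs that grow with the target counts, and (K$_3$) requires unary costs that grow with the bin sizes. Under (N) alone, rounding the same cut down already gives a factor 2.

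The experiments in [1] use a different, heuristic rounding, so our counterexample does not contradict their empirical findings.
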